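# The Price of One-Step Optimality in Lipschitz Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximization of an expensive Lipschitz function over a convex body in Euclidean space is considered. The minimax strategy of Jakobsson, Lindroth and Strömberg selects each evaluation point so that the worst-case optimality gap after that evaluation is minimal. We show that, with the whole domain as reference set, the strategy can fail to converge. In our example the objective is a strictly concave quadratic on a square, there is one initial point, and every minimax problem has a unique solution. We then study all rules whose steps are within a factor $1+\eta$ of the one-step optimum. Fix the domain and a sufficiently small target gap, and take the worst case over objective functions and initial evaluation sets. As $\eta\to0$, the best such rule needs $\Theta(\eta^{-1/2})$ further evaluations in dimension two, $\eta^{-1+o(1)}$ in dimension three, and $\Theta(\eta^{-1})$ in each higher dimension. The maximum gain strategy, whose steps are within a factor two of the optimum, needs a bounded number. These lower bounds use initial sets of $O(\eta^{-(n-1)/2})$ points in dimension $n$. For the quadratic example, with its single initial point, we prove a logarithmic lower bound.

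**Keywords:** global optimization, minimax strategy, Lipschitz optimization, lower bounds

## 1 Introduction

Consider the problem of computing

$$f^*=\max_{x\in\Omega}f(x),\tag{1}$$

where $\Omega\subset\mathbb R^n$ is compact and convex with non-empty interior, and where $f$ has a known Lipschitz constant but is accessible only through costly evaluations. The largest optimality gap consistent with the evaluations made so far is called the *maximum loss*. The *maximum gain* strategy of Piyavskii [10], Shubert [12] and Mladineo [9] evaluates $f$ where it could be largest. Jakobsson, Lindroth and Strömberg [6] propose the *minimax* strategy, which evaluates $f$ where the smallest maximum loss can be guaranteed. Related notions of sequential and one-step optimality go back to Sukharev [13, 14].

In [6] it is argued that the minimax strategy converges. The authors leave open whether its advantage in a single step persists over many steps, and they ask for estimates for approximate solutions of the minimax problem. We address these issues by letting the tolerance in the minimax problem be a parameter $\eta$. Maximum gain always meets the tolerance $\eta=1$, and the minimax strategy is the case $\eta=0$. We find that, for $n\ge2$, tightening the tolerance necessarily *increases* the worst-case number of evaluations, and that the exponent of $1/\eta$ is exactly $\min\{1,(n-1)/2\}$. The worst case here includes the choice of initial data. The lower bound applies to every sequence of points meeting the tolerance, so it cannot be avoided by tie-breaking, by randomization, or even by knowledge of $f$.

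The complexity of maximum gain is studied in [1, 9], and lower bounds for arbitrary algorithms with error certificates are given in [17]. For a fixed accuracy these bounds are uniformly finite, so they do not detect the effect studied here. The closest counterexamples that we know of are those of Yarotsky [16], for expected improvement with analytic kernels, and McKinnon [8], for the Nelder–Mead method. In both, as in ours, the iterates collapse onto an initial point. For a Bayesian one-step rule with an exploration bonus, Takeno [15] proves an upper bound containing the inverse of the weight of the bonus, much like the term $1/\eta$ below. We are not aware of earlier lower bounds in terms of the tolerance.

The dependence on the dimension has a geometric precedent. The critical values of a distance function form a set of Hausdorff dimension at most $1/2$ in the plane and a null set in $\mathbb R^3$, while in $\mathbb R^4$ they can fill an interval; see Ferry [3], Fu [4], and Rataj and Zajíček [11]. From that work we take the idea of a hierarchical configuration in which differences of levels are bounded by squared distances. Our construction must in addition make the algorithm visit these levels one by one, although each evaluation changes the function.

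The article is organized as follows. Section 2 contains the definitions and the main theorem, and Section 3 the example of non-convergence. In Section 4 we give a rule attaining the upper bounds, and in Section 5 we prove the lower bounds. Section 6 discusses what remains open. Two lemmas are proved in Appendix A.

## 2 Problem formulation

We first recall the formulas for the maximum loss and then define the strategies to be compared. The norm is Euclidean, $B(y,r)$ is a closed ball, and the Lipschitz constant is normalized to one. The positive constants $C$ and $\kappa$, and those implied by $O(\cdot)$, depend only on $\Omega$ unless otherwise stated.

### 2.1 The maximum loss

Suppose that $f$ has been evaluated on a finite non-empty set $E\subset\Omega$. Define

$$g(x)=\min_{x'\in E}\{f(x')+\|x-x'\|\}-\max_{x'\in E}f(x'),\qquad G=\max_{x\in\Omega}g(x).$$

The number $G$ is the maximum loss, and it is at least the true gap $f^*-\max_Ef$. By [6, Theorem 3.2], the maximum loss over a closed *reference set* $D\subseteq\Omega$, when a new point $y\in D$ has been chosen but not yet evaluated, is

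$$h_D(y)=\max_{x\in D}\min\{g(x),\|x-y\|\}.$$

The minimax problem is to minimize $h_D$ over $D$. We write $h=h_\Omega$. For $d\ge0$,

$$h_D(y)\le d\quad\Longleftrightarrow\quad\{x\in D:g(x)>d\}\subseteq B(y,d).\tag{2}$$

If $G^+$ denotes the maximum loss after the evaluation at $y$, the definitions also give

$$g(x)\le\operatorname{dist}(x,E)\qquad\text{and}\qquad G^+\le h(y)\le G.\tag{3}$$

### 2.2 Approximate minimax strategies

**DEFINITION 2.1** *Let $\eta\ge0$. A point $y\in D$ is* $\eta$-minimax *with respect to $D$ if $h_D(y)\le(1+\eta)\min_Dh_D$. If no reference set is mentioned, then $D=\Omega$.*

*Let $N(\varepsilon,\eta)$ be the least number of iterations within which some rule choosing only $\eta$-minimax points attains $G\le\varepsilon$, for every $1$-Lipschitz function and every finite non-empty initial evaluation set. The initial evaluations are not counted.*

The following benchmark rests on the farthest-point argument of Gonzalez [5] and on a standard packing bound.

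**PROPOSITION 2.2** *Every maximum gain solution $\hat x\in\arg\max g$ is $1$-minimax. From any initial evaluation set, the maximum gain strategy attains $G\le\varepsilon$ within $C\varepsilon^{-n}$ iterations.*

**Proof** Let $d^*=h(y^*)=\min h$. If $G\le d^*$, then $h(\hat x)\le d^*$. Otherwise, (2) gives $\hat x\in\{g>d^*\}\subseteq B(y^*,d^*)\subseteq B(\hat x,2d^*)$, so $h(\hat x)\le2d^*$. By (3), the points chosen while $G>\varepsilon$ are more than $\varepsilon$ apart. ∎

Thus a factor two is the most that any strategy can gain in the one-step guarantee. Our main result gives the cost of securing this gain.

**THEOREM 2.3** *Let $\varrho$ be the inradius of $\Omega$, and fix $0<\varepsilon<\varrho/6$. As $\eta\to0$,*

$$N(\varepsilon,\eta)=\begin{cases}O(1),&n=1,\\ \Theta(\eta^{-1/2}),&n=2,\\ \eta^{-1+o(1)},&n=3,\\ \Theta(\eta^{-1}),&n\ge4,\end{cases}$$

*with constants depending on $\Omega$ and $\varepsilon$.*

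The theorem follows from Theorems 4.1 and 5.1. We begin with the case $\eta=0$.

## 3 Non-convergence of the exact minimax strategy

In this section we exhibit a problem for which the balance between opposite parts of the boundary confines the strategy to a line.

### 3.1 A concave quadratic objective function

Let $n\ge2$, and let $Q\subset\mathbb R^{n-1}$ be a cube or a ball with center $0$ and circumradius $1$. Put $V=\{v\in Q:\|v\|=1\}$, and fix $\bar v\in V$ and $0<a\le2$. Consider

$$\Omega=[0,a]\times Q,\qquad f(t,v)=\frac1{20}-\frac{t^2+\|v-\bar v/2\|^2}{5}.\tag{4}$$

Then $f^*=1/20$, $f(t,0)=-t^2/5$, and $\|\nabla f\|\le\frac25\sqrt{4+9/4}=1$. The domain can be a cube in every dimension. For $n=a=2$ it is a square, and the Lipschitz constant is exactly one.

**THEOREM 3.1** *Apply the minimax strategy with $D=\Omega$ to (4), starting from $E=\{0\}$. Then every minimax problem has a unique solution, and these solutions converge to the initial point. The best value found remains $0<f^*$, and the maximum loss always exceeds $1$.*

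**Proof** We first define the sequence of solutions. Let

$$\rho(t,\sigma)=\Big(\big(\sqrt{1+\sigma^2}+t^2/5\big)^2-1\Big)^{1/2}.$$

This function increases with $\sigma\ge0$. Moreover, $\rho(t,\sigma)\ge\rho(0,\sigma)=\sigma$, and $0.6t<\rho(t,0)<0.7t$ for $0<t\le4/3$. Put $t_0=0$ and $\sigma_1=a/3$. For $k\ge1$, let $t_k=2\sigma_k$, and let $\sigma_{k+1}$ be the unique positive solution of

$$3\sigma_{k+1}+\rho(t_k,\sigma_{k+1})=t_k.\tag{5}$$

With $b_0=a$ and $b_k=t_k-\rho(t_k,0)$ for $k\ge1$, we claim that

$$3\sigma_{k+1}\le b_k<3.2\,\sigma_{k+1}.\tag{6}$$

Only the upper bound for $k\ge1$ needs an argument. Write $\sigma=\sigma_{k+1}$ and $\beta=\rho(t_k,0)$. Then $\sigma<0.4t_k/3<2\beta/9$, and $\rho(t_k,\sigma)^2-\beta^2\le(1+t_k^2/5)\sigma^2\le1.5\sigma^2$. Hence

$$b_k-3\sigma=\rho(t_k,\sigma)-\beta\le\frac{1.5\sigma^2}{2\beta}<\frac\sigma6,$$

which proves (6). Since $0.3t_k<b_k<0.4t_k$, it follows that $\sigma_k/6<\sigma_{k+1}<\sigma_k/3$.

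Suppose that the evaluated points are $y_i=(t_i,0)$, $0\le i<k$. Put $\sigma=\sigma_k$ and $d=\sqrt{1+\sigma^2}$. The function $g(t,v)$ depends on $v$ only through $\|v\|$, and increases strictly with it. For $v\in V$ it equals

$$\gamma(t)=\min_{0\le i<k}\Big\{\sqrt{1+(t-t_i)^2}-t_i^2/5\Big\}.$$

The $i$th term is at most $d$ exactly on $I_i=\{t:|t-t_i|\le\rho(t_i,\sigma)\}$, and $I_0=[-\sigma,\sigma]$. For $1\le i<k$, (5) shows that the left endpoint of $I_i$ is at least $3\sigma$, with equality for $i=k-1$. Furthermore, $I_i\supseteq[b_i,b_{i-1}]$, since $t_i+\rho(t_i,0)>3.2\sigma_i>b_{i-1}$. Consequently,

$$\gamma>d\ \text{ on }(\sigma,3\sigma),\qquad\gamma\le d\ \text{ on }[0,a]\setminus[\sigma,3\sigma].$$

Let $y_k=(2\sigma,0)$. Then $\{g>d\}\subseteq[\sigma,3\sigma]\times Q\subseteq B(y_k,d)$, so $h(y_k)\le d$. Conversely, if $h(y)\le d$, then $B(y,d)$ contains the closure of $\{g>d\}$. This closure contains $(\sigma,-\bar v)$ and $(3\sigma,\bar v)$, which are $2d$ apart and have midpoint $y_k$. Thus $y=y_k$, and $y_k$ is the unique solution. Finally, $f(y_k)<0$ and $G>d>1$, and the theorem follows by induction. ∎

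In this example $D=\Omega$ meets all three criteria for a reference set in [6, Section 4.2]: it gives uniqueness, it is convex, and it requires no computation. The convergence assertion of [6, Section 5.1] therefore needs a further restriction on $D$.

The proof applies unchanged to any closed reference sets containing $[\sigma_k,3\sigma_k]\times Q$. One choice considered in [6] is the *descent set* of a set $S$, consisting of the points reachable from $S$ along curves on which $g$ does not increase. On $[\sigma,3\sigma]$ the term $i=0$ of $\gamma$ increases and all others decrease, so $\gamma$ is unimodal there. Hence the theorem also holds for the closure of the descent set of $S=\arg\max g$. If $Q$ is a ball and $n\ge3$, then $V$ is path connected, and $S$ may be any single maximum gain solution.

### 3.2 Approximate solutions

**PROPOSITION 3.2** *Consider (4) with the initial set $E=\{0\}$. For all sufficiently small $\eta>0$, no sequence of $\eta$-minimax points improves on the initial value during its first $\kappa\log(1/\eta)$ iterations.*

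**Proof** We keep the notation above. Write the chosen points as $y_i'=(t_i+\tau_i,v_i)$, and put $e_0=\eta$ and $e_k=\eta+\max_{1\le i\le k}(\sigma_i|\tau_i|+\|v_i\|)$. Consider iteration $k$, and assume that $e=e_{k-1}$ is at most a sufficiently small constant times $\sigma^2$.

For $1\le i<k$ we have $|\tau_i|\le\sigma_i$, and so $f(y_i')=-t_i^2/5+O(e)$. The best value is therefore non-negative and $O(e)$. If $x=(t,v)$ and $|t-t_i|\le t_i$, then $\|x-y_i'\|^2=\|x-y_i\|^2+O(e)$. The condition on $t$ holds both on $I_i$ and on $[\sigma,3\sigma]$, and the initial point is unperturbed. Thus

$$g(t,v)\le d+O(e)\ \text{ for }t\notin[\sigma,3\sigma],\qquad g(t,v)\ge\gamma(t)-O(e)\ \text{ on }[\sigma,3\sigma]\times V.$$

The first estimate gives $h(y_k')\le(1+\eta)h(y_k)\le d+O(e)$.

Every term of $\gamma$ has slope at least $\sigma/3$ in absolute value on $[\sigma,3\sigma]$. Hence $\gamma(2\sigma\pm(\sigma-\xi))\ge d+\sigma\xi/3$ for $0\le\xi\le\sigma$. Choose $\xi=Ce/\sigma$ with $C$ large; our assumption ensures that $\xi\le\sigma/2$. Then $g>h(y_k')$ at all the points $(2\sigma\pm(\sigma-\xi),v)$, $v\in V$, and (2) yields

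$$(\sigma-\xi+|\tau_k|)^2+\max_{v\in V}\|v-v_k\|^2\le d^2+O(e).$$

The left side is at least $d^2-2\sigma\xi+\sigma|\tau_k|+2\|v_k\|/\sqrt n$. We conclude that $e_k=O(e_{k-1})$, uniformly in $k$.

Recall that $\sigma_k\ge6^{1-k}\sigma_1$. For small $\kappa$ and $\eta$, induction now gives $e_k\le\eta^{1/2}$ and $\sigma_k^2\ge\eta^{1/4}$ for all $k\le\kappa\log(1/\eta)$. In this range $f(y_k')=-t_k^2/5+O(e_k)<0$. ∎

## 4 A rule attaining the upper bounds

In this section we show how a positive tolerance can be used to restore convergence. The rule is based on smallest enclosing balls, whose connection with the minimax problem is established in [6, Section 4.1].

**Algorithm 1** Choose an $\eta$-minimax point

**Require:** Data with $G>0$, and a tolerance $0<\eta\le1$.

1. Compute $d^*=\min h$.
2. If $G\le(1+\eta)d^*$, return a maximum gain solution.
3. Otherwise, put $\ell=(1+\eta/2)d^*$, and return the center $y$ of the smallest ball $B(y,r)$ enclosing $A=\{x\in\Omega:g(x)\ge\ell\}$.

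The point in Step 2 is $\eta$-minimax by (3). Since $\{g>0\}$ has more than one point, $d^*>0$. In Step 3 we therefore have $\emptyset\ne A\subseteq\{g>d^*\}$, so $r\le d^*$ by (2). Also $y\in\operatorname{conv}A\subseteq\Omega$ and $h(y)\le\ell$, so this point is $\eta$-minimax as well.

**THEOREM 4.1** *Let $0<\varepsilon\le1/2$ and $0<\eta\le1$. From any initial evaluation set, repeated use of Algorithm 1 attains $G\le\varepsilon$ within*

$$C\big(\varepsilon^{-n}+\eta^{-1}\log(1/\varepsilon)\big)$$

*iterations. For $n\le2$, the number of iterations is also at most $C\varepsilon^{-n}\eta^{-(n-1)/2}$.*

**Proof** The maximum loss is non-increasing and at most $\operatorname{diam}\Omega$. For each $\lambda=2^i\varepsilon<\operatorname{diam}\Omega$, $i\ge0$, we count the iterations with $\lambda<G^+\le G\le2\lambda$. This omits at most one iteration for each $\lambda$.

A point chosen in Step 2 has distance more than $\lambda$ from all earlier points, so there are $O(\lambda^{-n})$ of them. In Step 3,

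$$\lambda<G^+\le\ell\le\frac{1+\eta/2}{1+\eta}\,G\le(1-\eta/4)G,$$

so this step occurs at most $3/\eta$ times. Summation over $\lambda$ proves the first bound.

For the second bound, consider a point $y$ chosen in Step 3. The center of a smallest enclosing ball lies in the convex hull of the contact points [6, Lemma 4.4]. By Carathéodory's theorem, there are at most $n+1$ points $y+u_j\in A$ with $\|u_j\|=r$, and convex weights $\mu_j$, such that $\sum_j\mu_ju_j=0$ and $\mu_1\ge1/(n+1)$. If $y+w$ is any earlier evaluation point, then $\|w-u_j\|\ge\ell$ by (3). That is,

$$\|w\|^2-2\langle w,u_j\rangle\ge\ell^2-r^2.\tag{7}$$

Averaging with the weights $\mu_j$ gives

$$\|w\|^2\ge\ell^2-r^2\ge\ell^2\Big(1-\frac1{1+\eta}\Big)\ge\frac{\eta\lambda^2}2.\tag{8}$$

If $r\le\lambda/2$, the first inequality in (8) gives $\|w\|\ge\lambda/2$, so there are $O(\lambda^{-n})$ such iterations. Let $Y$ be the set of the remaining points, those with $r>\lambda/2$. By (7), $\langle w,u_j\rangle\le\|w\|^2/2$ for all $j$. Since $\sum_j\mu_ju_j=0$, it follows that $-\langle w,u_1\rangle\le n\|w\|^2/2$. Thus each $y\in Y$ has a unit vector $\nu=u_1/r$ such that

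$$|\langle w,\nu\rangle|\le n\|w\|^2/\lambda\quad\text{for all earlier points }y+w.\tag{9}$$

For $n=1$ this means $\|w\|\ge\lambda$, so $|Y|=O(\lambda^{-1})$.

For $n=2$ we use a Pythagorean bisection argument of the kind familiar from [7], and measure lengths in units of $\lambda$. Take a subset of $Y$ of diameter at most $\delta$, and apply (9) at its latest point. The subset lies in a rectangle with sides $\delta$ and $4\delta^2$. It therefore splits into two sets of diameter at most $(\delta/2)\sqrt{1+64\delta^2}$.

Starting from $\delta_0=1/8$, the successive bounds $\delta_i$ satisfy $64\delta_i^2\le2^{-i}$, and hence

$$\delta_i\le2^{-i}\delta_0\prod_{j\ge0}\sqrt{1+2^{-j}}<2^{-i-1}.$$

Once $2^i\ge\eta^{-1/2}$, each piece has at most one point, by (8). A set of diameter $\lambda/8$ thus contains at most $2\eta^{-1/2}$ points of $Y$, and so $|Y|=O(\lambda^{-2}\eta^{-1/2})$. Summation over $\lambda$ completes the proof. ∎

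## 5 Lower bounds for all approximate minimax strategies

We now show that no rule has a better exponent than Algorithm 1. Define

$$M_2(\eta)=\kappa\eta^{-1/2},\qquad M_3(\eta)=\eta^{-1}\exp\big(-C\sqrt{\log(1/\eta)}\big),\qquad M_n(\eta)=\kappa\eta^{-1}\quad(n\ge4).$$

**THEOREM 5.1** *Let $n\ge2$, and let $\Omega$ have inradius $\varrho$. For suitable constants and all sufficiently small $\eta>0$, there exist a $1$-Lipschitz function $f$ and an initial set of $O(\eta^{-(n-1)/2})$ points with the following property. For every sequence of $\eta$-minimax points, the true optimality gap equals $\varrho/6$ throughout the first $M_n(\eta)$ iterations.*

*This remains true if each point is only $\eta$-minimax with respect to some closed convex reference set containing $\{g\ge(1-\eta)G\}$.*

After a translation and a common scaling of $x$ and $f$, we may assume that $\varrho=3$ and $B(0,3)\subseteq\Omega$.

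The region left unexplored by the initial set will be a union of pairs of almost tangent balls with slowly decreasing radii. The maximum loss can be reduced at both centers of the largest pair only from the thin lens in which the two balls overlap. The function values in the lenses are chosen so that each evaluation exposes the next pair.

### 5.1 Construction of the objective function

**DEFINITION 5.2** *Let $\omega>0$. An* $\omega$-trap *in $\mathbb R^m$ is a sequence $(p_j,R_j,w_j)\in\mathbb R^m\times\mathbb R_+\times\mathbb R_+$, $j=1,\dots,M$, such that, with $W_{jk}=w_j+\dots+w_k$,*

- (T1) $\|p_k-p_j\|\ge R_j+10\sqrt{W_{jk}}$ *whenever $j<k$;*
- (T2) *whenever $j<k$, there is an $i$ with $j\le i<k$ and* $\|p_j-p_i\|+10\sqrt{W_{jk}}\le R_i$;
- (T3) $w_j\ge\max\{\omega,10^4R_j^4\}$ *for all $j$;*
- (T4) $\|p_j\|\le1$ *for all $j$, and* $W_{1M}\le10^{-4}$.

The weight $w_j$ is essentially the decrease of the maximum loss in iteration $j$, and $R_j$ is the radius of influence of the $j$th evaluation. Condition (T1) protects the later pairs from this influence. Condition (T2) keeps the earlier pairs from becoming relevant again, and (T3) makes the required function values compatible with the Lipschitz constant.

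The construction uses two lemmas, which are proved in Appendix A.

**LEMMA 5.3** *For $n\ge2$ and all sufficiently small $\omega$, there is an $\omega$-trap in $\mathbb R^{n-1}$ with at least $M_n(\omega)$ terms, for suitable constants in $M_n$.*

**LEMMA 5.4** *Let $Z\subseteq\Omega$ be closed and non-empty, and let $0<\delta\le1$. There is a set $E\subseteq Z$ of $O(\delta^{-(n-1)/2})$ points such that $\operatorname{dist}(x,E)\le\max\{3/4,\operatorname{dist}(x,Z)+\delta\}$ for all $x\in\Omega$.*

Take a trap from Lemma 5.3 with $\omega=20\eta$. In this section points are written as $(p,t)\in\mathbb R^{n-1}\times\mathbb R$. Put

$$G_1=1,\qquad r_j=G_{j+1}=G_j-w_j,\qquad s_j=\sqrt{G_j^2-r_j^2}\le\sqrt{2w_j},$$

$$y_j=(p_j,0),\qquad z_j^\pm=(p_j,\pm r_j).$$

Let $U$ be the union of the open balls with centers $z_j^\pm$ and radii $G_j$. Its closure lies in $\Omega$. The hyperplane $t=0$ meets $U$ in the open discs with centers $p_j$ and radii $s_j$, which are disjoint by (T1). The open $n$-dimensional balls with centers $y_j$ and radii $s_j$ are also disjoint and contained in $U$.

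Define $\Delta_j\ge0$ by $(r_j+\Delta_j)^2=r_j^2+R_j^2$. By (T3),

$$\Delta_j\le R_j^2\le\sqrt{w_j}/100.\tag{10}$$

The objective function is

$$f(x)=\big(\tfrac12-\|x-z_1^+\|\big)_+-\sum_{j=1}^M\min\big\{\Delta_j,(s_j-\|x-y_j\|)_+\big\}.$$

Its terms are $1$-Lipschitz and vanish outside disjoint open balls in $U$. Thus $f$ is $1$-Lipschitz, $f^*=1/2=\varrho/6$, and $f=0$ on $Z=\Omega\setminus U$. The initial set $E_0\subseteq Z$ is given by Lemma 5.4 with $\delta=\eta/2$.

### 5.2 The forced iterations

We first show that every large ball in $U$ is close to one of the defining balls.

**LEMMA 5.5** *Suppose that $U$ contains the open ball with center $(p,t)$ and radius $d\ge0.9$. Then there is a $j$ such that*

$$u:=G_j-d\ge0,\qquad|t|\le r_j+u,\qquad\|p-p_j\|^2\le5u.$$

**Proof** By symmetry we may assume that $t\ge0$. The point $(p,t+d)$ lies in the closure of $U$, and hence in $B(z_j^+,G_j)$ for some $j$. Put $\zeta=\|p-p_j\|$ and $\tau=r_j+u-t$. Then $\zeta^2+(G_j-\tau)^2\le G_j^2$, so $\tau\ge0$ and $\zeta^2\le2\tau$.

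If $t<d$, the given ball meets the hyperplane in a disc of radius $\sqrt{d^2-t^2}$. Being connected, this disc lies in one of the discs above, say the $i$th. Thus $d^2-t^2\le s_i^2$. If $i\ne j$, then (T1) gives $\zeta\ge10\sqrt{w_i}-s_i\ge4s_i$. In all cases, including $t\ge d$, we obtain $t>0.89$ and

$$d^2-t^2-s_j^2\le\zeta^2/16\le\tau/8.$$

The left side equals $(\tau-u)(r_j+t)-u(G_j+d)$. Therefore

$$1.6\,\tau\le\big(r_j+t-\tfrac18\big)\tau\le u\,(G_j+r_j+d+t).$$

This shows that $u\ge0$. Since $d+t\le G_j+r_j\le2$, it also gives $\tau\le2.5u$, and hence $\zeta^2\le5u$. ∎

**Proof of Theorem 5.1** Let $y_1',y_2',\dots$ be the chosen points. We prove by induction, for $k\le M$, that

$$y_k'=(q_k,v_k),\qquad\|q_k-p_k\|\le s_k,\qquad|v_k|\le w_k,\qquad f(y_k')=-\Delta_k.\tag{11}$$

Suppose that this holds for all indices less than $k$. The best value is then $0$, and

$$g(x)=\min\Big\{\operatorname{dist}(x,E_0),\ \min_{i<k}\big(\|x-y_i'\|-\Delta_i\big)\Big\}.$$

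*Step 1: $g(z_k^\pm)\ge G_k$.* Clearly $\operatorname{dist}(z_k^\pm,E_0)\ge G_k$. Let $i<k$ and $W=W_{ik}$. By (T1) and (11), $\|p_k-q_i\|\ge R_i+8\sqrt W$ and $|\pm r_k-v_i|\ge r_k-w_i=r_i-W$. Hence

$$\|z_k^\pm-y_i'\|^2\ge R_i^2+64W+(r_i-W)^2\ge(r_i+\Delta_i)^2\ge(G_k+\Delta_i)^2.$$

*Step 2: Let $d_k=G_k-w_k/10$. If $g(x)>d_k$, then $x\in B(y_k,d_k)$ and $g(x)\le G_k+\eta/2$.* Write $x=(p,t)$ and $d=g(x)-\eta/2$. Since $w_k\ge20\eta$, we have $d>G_k-w_k/5>r_k$. The choice of $E_0$ gives $\operatorname{dist}(x,Z)\ge d$. As $\partial U\subseteq Z$, the open ball of radius $d$ about $x$ lies in $U$. Take $j$ and $u$ from Lemma 5.5. Since $G_j\ge d>r_k$, we have $j\le k$.

Suppose that $j<k$, and put $W=W_{jk}$. Then $u\le G_j-r_k=W$. With $i$ as in (T2),

$$\|p-q_i\|\le\sqrt{5W}+\big(R_i-10\sqrt W\big)+\sqrt{2W}\le R_i-6\sqrt W,$$

$$|t-v_i|\le r_j+2W\le r_i+3W.$$

Using $R_i\ge10\sqrt W$ and $r_i+\Delta_i\le2$, we get

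$$\|x-y_i'\|^2\le R_i^2-36W+r_i^2+7W\le(r_i+\Delta_i-W)^2.$$

Thus $g(x)\le r_i-W\le r_k<d_k$, which is a contradiction.

Hence $j=k$ and $0\le u<w_k/5$. The inequality $u\ge0$ is the asserted bound on $g(x)$. Furthermore,

$$\|x-y_k\|^2\le(r_k+u)^2+5u\le(r_k+4u)^2\le d_k^2.$$

*Step 3: The next point satisfies (11).* By Step 2, $(1-\eta)G\le(1-\eta)(G_k+\eta/2)\le G_k$. By Step 1, the reference set $D$ therefore contains $z_k^\pm$, and by convexity it contains $y_k$. Step 2 and (2) give $h_D(y_k)\le d_k$, so

$$h_D(y_k')\le(1+\eta)d_k\le G_k-w_k/20.$$

By Step 1 and (2), both points $z_k^\pm$ are within distance $G_k-w_k/20$ of $y_k'$. This means that

$$\|y_k'-y_k\|^2+2r_k|v_k|+r_k^2\le(G_k-w_k/20)^2.$$

Consequently $|v_k|\le w_k$ and $\|y_k'-y_k\|^2\le s_k^2-w_k/20$. By (10),

$$s_k-\|y_k'-y_k\|\ge\frac{w_k}{40s_k}\ge\frac{\sqrt{w_k}}{60}\ge\Delta_k.$$

Thus $f(y_k')=-\Delta_k$, and (11) holds.

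No positive value is found during the first $M\ge M_n(20\eta)$ iterations. The theorem follows after adjusting the constants. ∎

Since the maximum loss is at least the true gap, this also completes the proof of Theorem 2.3.

## 6 Conclusions and outlook

In dimension at least two, a rule cannot be arbitrarily close to one-step optimal over the whole domain and also retain the uniform guarantee of the maximum gain strategy. For a fixed target gap we have determined the exponent of this trade-off in every dimension, and its exact order for $n\ne3$.

Reference sets were introduced in [6] to obtain uniqueness. Our results show that they matter for convergence as well, and one of the constructions there does ensure it. Let $D$ be the closure of the Lipschitz descent set [6, Definition 4.11], with slope $\alpha>0$, of a single maximum gain solution $\hat x$. On this set $g(x)\le G-\alpha\|x-\hat x\|$, so $h_D(\hat x)\le G/(1+\alpha)$. By (2), every minimizer $y$ of $h_D$ is within $G/(1+\alpha)$ of $\hat x$, and hence $g(y)\ge\alpha G/(1+\alpha)$. The packing argument then gives $G\le\varepsilon$ within $C\big((1+\alpha)/(\alpha\varepsilon)\big)^n$ iterations. By Theorem 5.1, such a rule must give up one-step optimality over $\Omega$ when $n\ge2$.

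Three questions remain open. For $n=3$ our bounds differ by a factor $\exp(O(\sqrt{\log(1/\eta)}))$. We have not determined the joint dependence on $\varepsilon$ and $\eta$. Finally, the initial set in Theorem 5.1 grows as $\eta\to0$. For a bounded number of initial points we have only the logarithmic bound of Proposition 3.2, and we do not know whether a power of $1/\eta$ can be forced.

## A Appendix

**Proof of Lemma 5.3** Put $m=n-1$. A *block* is a sequence satisfying (T1) and (T2) whose last point is $p_M=0$. It has *spread* at most $\rho\ge0$ if $\|p_j\|+R_j\le\rho$ for all $j<M$. The last radius $R_M$ enters none of these conditions, and in the final block we set it to zero.

*Joining blocks.* Take $L$ copies of a block of spread at most $\rho$, translated by $c_1,\dots,c_L$. Give the last term of each copy the radius $R$. List the copies one after another, and append a term at the origin. Let $W$ be an upper bound on the total weight, and suppose that

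$$R\ge\rho+10\sqrt W,\qquad\|c_a\|\ge R+10\sqrt W,\qquad\|c_a-c_{a'}\|\ge2R\quad(a\ne a').$$

Then the result is a block of spread at most $R+\max_a\|c_a\|$.

To see this, it suffices to consider an index $j$ in copy $a$ and a later index $k$ outside that copy. We have $\|p_j-c_a\|+R_j\le R$ and $\|p_k-c_a\|\ge\min\{\|c_a\|,2R-\rho\}\ge R+10\sqrt W$, which gives (T1). Condition (T2) holds with $i$ the last index of copy $a$.

*The case $m=1$.* All weights equal $\omega$. The block of level $0$ is a single term, with $\rho_0=0$. The block of level $l+1$ joins two copies of level $l$, using

$$W=2^{l+2}\omega,\qquad R=\rho_l+10\sqrt W,\qquad c_{1,2}=\pm(R+10\sqrt W).$$

Level $l$ has $2^{l+1}-1$ terms. The bounds on the spread satisfy $\rho_{l+1}=2\rho_l+60\cdot2^{l/2}\sqrt\omega$, and hence $\rho_l\le110\cdot2^l\sqrt\omega$.

Let $L=2^l$ be the largest power of two not exceeding $10^{-4}\omega^{-1/4}$. Join $L$ copies of level $l$, using $W=2L^2\omega$, $R=125L\sqrt\omega$ and $c_a=2aR$. All radii are at most $R\le\omega^{1/4}/10$, which gives (T3). The spread is at most $375L^2\sqrt\omega\le1$, and $W\le10^{-4}$, which gives (T4). There are at least $L^2\ge\kappa\omega^{-1/2}$ terms.

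*The cases $m=2,3$.* Let $b\ge2$ be an integer, with $b=100$ if $m=3$. Put $L=b^m$ and $\theta=100b^2/L$, so that $\theta=100$ for $m=2$ and $\theta=1$ for $m=3$. Let the integer $H\ge0$ satisfy

$$10^{11}\,\omega\,L^{H+2}\theta^{2H}\le1.\tag{12}$$

Define $\bar R_l=40\sqrt{L\omega}\,(10b)^l$ and $\bar w_l=\omega+10^4\bar R_l^4$. Since $\bar R_l^2=1600\,\omega L^{l+1}\theta^l$, summing two geometric series and using (12) gives

$$\sum_{l=0}^HL^{-l}\bar w_l\le3\omega.\tag{13}$$

Level $0$ is a single term of weight $\bar w_0$. For $l<H$, level $l+1$ joins $L$ copies of level $l$, with $R=\bar R_l$, with the translations $2\bar R_l\{1,\dots,b\}^m$, and with an appended term of weight $\bar w_{l+1}$. By (13), its total weight is at most $W=3L^{l+1}\omega$, and $10\sqrt W\le\bar R_l/2$.

If level $l$ has spread at most $\bar R_l/2$, the joining conditions therefore hold, and the new spread is at most $(2b\sqrt3+1)\bar R_l\le\bar R_{l+1}/2$. By induction, level $H$ is a block with at least $L^H$ terms. Condition (T3) holds by the choice of $\bar w_l$, and (T4) follows from (12).

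For $m=3$, the largest $H$ satisfying (12) gives $L^H\ge\kappa/\omega$. The same trap serves for every $m>3$.

For $m=2$, take $H=\lceil\sqrt{\log(1/\omega)}\rceil$, $X=10^{-11-4H}/\omega$ and $b=\lfloor X^{1/(2H+4)}\rfloor$. Then (12) holds, $b\ge2$ for small $\omega$, and

$$L^H\ge4^{-H}X^{H/(H+2)}\ge\omega^{-1}\exp\big(-C\sqrt{\log(1/\omega)}\big).\qquad∎$$

**Proof of Lemma 5.4** The argument adapts Dudley's approximation of convex bodies [2]. Let $S=\{x\in\Omega:\operatorname{dist}(x,Z)=1/2\}$. For each $x\in S$, choose a nearest point $\pi\in Z$ and put $\mu=(x+\pi)/2$. Choose a maximal subset $S_0\subseteq S$ whose midpoints $\mu$ are at least $\sqrt\delta/2$ apart. Let $E$ consist of the chosen nearest points for $S_0$, together with a $1/4$-net of $Z$ of bounded size.

For $x\in S$, take $x'\in S_0$ with $\|\mu-\mu'\|\le\sqrt\delta/2$. Since $\|x'-\pi'\|\le\|x'-\pi\|$,

$$\|x-\pi'\|^2-\|x-\pi\|^2\le2\langle x-x',\pi-\pi'\rangle\le2\|\mu-\mu'\|^2\le\delta/2.$$

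Thus $\operatorname{dist}(x,E)\le1/2+\delta$ on $S$. If $\operatorname{dist}(x,Z)>1/2$, the segment from $x$ to a nearest point of $Z$ crosses $S$, and so $\operatorname{dist}(x,E)\le\operatorname{dist}(x,Z)+\delta$. If $\operatorname{dist}(x,Z)\le1/2$, the net gives $\operatorname{dist}(x,E)\le3/4$.

It remains to count $S_0$. Every midpoint has distance $1/4$ from $Z$. With the unit vector $\nu=4(\mu-\pi)$, the inequality $\|\mu'-\pi\|\ge1/4$ becomes $\langle\mu'-\mu,\nu\rangle\ge-2\|\mu'-\mu\|^2$. Divide $S_0$ into boundedly many classes, in each of which the midpoints are within $1/8$ of each other and the vectors $\nu$ are within $1/4$ of a fixed unit vector $\nu_0$. Applying the inequality in both directions gives $|\langle\mu'-\mu,\nu_0\rangle|\le\|\mu'-\mu\|/2$ within a class. The projections of its midpoints onto $\nu_0^\perp$ are therefore at least $\sqrt\delta/4$ apart, so the class has $O(\delta^{-(n-1)/2})$ members. ∎
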